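# Sharp Equivalences Between Sliced Gaussian Mixture Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture Wasserstein (MW) distance is a standard metric between Gaussian mixture models (GMMs). Piening and Beinert introduced three sliced substitutes for it. They proved that all four metrics have the same convergent sequences if the parameters lie in a compact set and the number of components is bounded, and they conjectured this for all GMMs. We prove the conjecture in a quantitative form by determining the optimal Hölder exponent for each pair of the four metrics, in every dimension and for every number of components. The exponents that occur are $1$, $4/5$, $2/3$, $4/7$, and $1/2$. Our estimates need no compactness, no separation of the components, and no lower bound on the weights, and only one of the two mixtures must have a bounded number of components. For well-conditioned covariances, all estimates become linear. The constants are polynomial in the number of components, and we show that this dependence cannot be removed.

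## 1 Introduction

The mixture Wasserstein (MW) distance (Chen et al., 2018; Delon & Desolneux, 2020) compares two Gaussian mixture models (GMMs) by transporting the components of one onto those of the other. Since this is expensive, Piening & Beinert (2025) proposed the mixture sliced (MSW), the sliced mixture (SMW), and the double-sliced mixture (DSMW) Wasserstein distance. These are metrics and satisfy

$$\mathrm{DSMW}\le \mathrm{SMW}\le \mathrm{MSW}\le \mathrm{MW}. \tag{1}$$

To justify replacing MW by one of them, we need a converse of (1). Theorem 3.4 of Piening & Beinert (2025) gives a qualitative one: the four metrics are *weakly equivalent*, i.e., they have the same convergent sequences, on GMMs with at most $K$ components and parameters in a compact set. Its proof gives no rate, and the extension to all GMMs is left as a conjecture. In this paper, we prove the conjecture and find the exact exponents in the converse inequalities.

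### 1.1 Related Work

**Sliced Versus Classical Wasserstein Distances** On a ball in $\mathbb R^d$, the Wasserstein distance is bounded by a power of its sliced version (Bonnotte, 2013). The optimal exponents are due to Carlier et al. (2025) for $p=1$ and to Zighem (2026) for all $p$. Letrouit & Mérigot (2026) treat unbounded supports under moment conditions. Linear bounds are known for two measures with boundedly many atoms (Doss et al., 2023; Dym et al., 2025), close to a discrete measure (Park & Slepčev, 2025), and when every point is transported to a nearest atom (Niles-Weed & Shkrob, 2026). For $d\ge2$, these results do not compare MW with its sliced versions. The relevant measures live on the space of means and covariances, and a slice sees a covariance only through a rank-one matrix $\theta\theta^\top$. In fact, the analogue of Bonnotte's inequality is false for SMW; see Proposition 4.2.

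**Sliced Metrics Between Mixtures** Besides weak equivalence, Piening & Beinert (2025, Thm 3.2) show $\mathrm{SMW}\le C\,\mathrm{DSMW}^{1/6}$ for compact parameter sets and arbitrarily many components. Inserting the planar case of Zighem (2026) into their proof raises $1/6$ to any exponent below $1/2$. Related metrics appear in Nguyen & Mueller (2024) and Piening & Beinert (2026). The latter work also proves a weak equivalence, again under compactness and with fixed support sizes. For two single Gaussians, a linear comparison fails in general (Bayraktar & Guo, 2021, erratum). It holds for commuting covariances with spectra in a fixed compact subset of $(0,\infty)$ (Thurin et al., 2026, Prop. 9). We know of no earlier quantitative bound of MW or MSW by SMW or DSMW for mixtures in dimension $d\ge 2$.

### 1.2 Contribution

- We reverse all inequalities in (1) with the exponents of Table 1; see Theorem 3.1. The bounds depend on only one of the mixtures, through its number of components and the average trace of its covariances. The conjecture follows; see Corollary 3.2.
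- If one mixture has well-conditioned covariances, all four metrics are linearly comparable; see Theorem 3.6.
- Every entry of Table 1 is optimal; see Theorem 4.1. Moreover, no modulus of continuity bounds MSW by SMW uniformly in the number of components; see Proposition 4.2.

| $\mathcal D$ | $\mathcal D'$ | $d=1$ | $d=2$, $K=1$ | $d=2$, $K\ge2$ | $d\ge3$, $K=1$ | $d\ge3$, $K\ge2$ |
|---|---|---|---|---|---|---|
| MW | MSW | 1 | 2/3 | 2/3 | 1/2 | 1/2 |
| MW | SMW or DSMW | 1 | 2/3 | 4/7 | 1/2 | 1/2 |
| MSW | SMW or DSMW | 1 | 1 | 4/5 | 1 | 4/5 |
| SMW | DSMW | 1 | 1 | 1 | 1 | 1 |

Table 1: The optimal exponent $\alpha$ for bounding $\mathcal D$ by $(\mathcal D')^\alpha$ for GMMs on $\mathbb R^d$, one of which has at most $K$ components.

### 1.3 Outline

Section 2 recalls the four metrics and collects estimates for random directions. Section 3 proves the equivalences, and Section 4 shows their optimality. Section 5 names the question that remains open.

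## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, $\mathrm S_d^+$ for the symmetric positive semi-definite matrices, and $\preceq$ for their order. Positive constants $c_d,C_d$ depend only on $d$ and may change from line to line. The notation $a\lesssim b$ means $a\le C_dK^Nb$ with an absolute constant $N$.

### 2.1 Distances Between Gaussian Mixtures

We identify the Gaussian $\mathcal N(m,A)$ with the point $x=(m,A)$ of $\mathcal G\coloneqq\mathbb R^d\times\mathrm S_d^+$. Since finite GMMs are identifiable (Delon & Desolneux, 2020), we regard a GMM as a finitely supported probability measure on $\mathcal G$. Those with at most $K$ atoms form $\mathrm{GMM}_d(K)$, and $\mathrm{GMM}_d(\infty)\coloneqq\bigcup_K\mathrm{GMM}_d(K)$. We set

$$s(x)\coloneqq(\operatorname{tr}A)^{1/2},\qquad s(\mu)\coloneqq\Big(\int s(x)^2\,\mathrm d\mu(x)\Big)^{1/2}.$$

Throughout, $\theta\in\mathbb S^{d-1}$ and $\phi\in[0,2\pi)$ are independent and uniformly distributed. The *single* and the *double slice* of $x$ are

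$$\tau_\theta(x)\coloneqq(\theta\cdot m,\sigma_\theta(x)),\qquad p(x)=p_{\theta,\phi}(x)\coloneqq\tau_\theta(x)\cdot(\cos\phi,\sin\phi),$$

where $\sigma_\theta(x)\coloneqq(\theta^\top A\theta)^{1/2}$.

For two Gaussians, we always write $x=(m,A)$, $y=(m',B)$, and $H\coloneqq B-A$. Their Wasserstein and sliced Wasserstein distances satisfy

$$\begin{aligned}\mathrm W_2^2(x,y)&=\|m-m'\|^2+\mathrm W_2^2(A,B),\\ \mathrm{SW}_2^2(x,y)&=\mathbb E\|\tau_\theta(x)-\tau_\theta(y)\|^2=2\,\mathbb E|p(x)-p(y)|^2=\tfrac1d\|m-m'\|^2+\mathrm{SW}_2^2(A,B),\end{aligned}$$

where $A,B$ stand for the centered Gaussians. Since projections are contractions and $\mathbb E\,\sigma_\theta(x)^2=s(x)^2/d$, we have

$$|\sigma_\theta(x)-\sigma_\theta(y)|\le\mathrm W_2(x,y),\qquad |s(x)-s(y)|\le\sqrt d\,\mathrm{SW}_2(x,y)\le\sqrt d\,\mathrm W_2(x,y). \tag{2}$$

For a metric $D$ on $\mathcal G$, let $\mathrm{OT}_D(\mu_0,\mu_1)\coloneqq\min_\gamma\|D\|_{L^2(\gamma)}$, where $\gamma$ ranges over the transport plans between $\mu_0$ and $\mu_1$. The four metrics in (1) are

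$$\mathrm{MW}\coloneqq\mathrm{OT}_{\mathrm W_2},\qquad \mathrm{MSW}\coloneqq\mathrm{OT}_{\mathrm{SW}_2},$$

$$\mathrm{SMW}^2(\mu_0,\mu_1)\coloneqq\mathbb E\,\mathrm W_2^2(\tau_{\theta,\sharp}\mu_0,\tau_{\theta,\sharp}\mu_1),\qquad \mathrm{DSMW}^2(\mu_0,\mu_1)\coloneqq\mathbb E\,\mathrm W_2^2(p_\sharp\mu_0,p_\sharp\mu_1).$$

### 2.2 Random Directions

For a unit vector $v$, we have $\mathbb P(|\theta\cdot v|\le t)\le C_dt$. For $d\ge2$, we also have $\mathbb P(\theta_1^2+\theta_2^2\le t)\le C_dt$. Integrating these bounds gives, for $a,b\ge0$ and $0\le q<1$,

$$\mathbb E\min\Big\{a^2,\frac{b^2}{(\theta\cdot v)^2}\Big\}\le C_d\,ab,\qquad \mathbb E\,(\theta_1^2+\theta_2^2)^{-q}<\infty. \tag{3}$$

We combine these with the elementary estimate

$$(\sqrt a-\sqrt b)^2\le\min\{|a-b|,\,|a-b|^2/a\}\le|a-b|^{1+q}a^{-q},\qquad a>0,\ b\ge0. \tag{4}$$

The inequality of Carbery & Wright (2001, Thm 8) states that a nonzero polynomial $f$ of degree at most two and a standard Gaussian vector $g$ satisfy $\mathbb P(|f(g)|\le t\,(\mathbb Ef(g)^2)^{1/2})\le C\sqrt t$. For symmetric $H\neq0$, we have $\mathbb E(g^\top Hg)^2\ge\|H\|^2$. Moreover, $g/\|g\|$ is independent of the event $\|g\|^2\le2d$, which has probability at least $1/2$. Hence

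$$\mathbb P\big(|\theta^\top H\theta|\le t\|H\|\big)\le C_d\sqrt t. \tag{5}$$

## 3 Strong and Weak Equivalences

Our main result reverses (1).

**Theorem 3.1.** *Let $d,K\in\mathbb N$, and let $\mathcal D,\mathcal D',\alpha$ be as in Table 1. For all $\mu_0\in\mathrm{GMM}_d(K)$ and $\mu_1\in\mathrm{GMM}_d(\infty)$, it holds*

$$\mathcal D(\mu_0,\mu_1)\le C_dK^N\Big(\mathcal D'(\mu_0,\mu_1)+s(\mu_0)^{1-\alpha}\,\mathcal D'(\mu_0,\mu_1)^\alpha\Big),$$

*where $N$ is an absolute constant. For the pair* (MW, MSW)*, the factor $K^N$ can be omitted.*

Since nothing is assumed about $\mu_1$, the conjecture of Piening & Beinert (2025) is an immediate consequence.

**Corollary 3.2.** DSMW*,* SMW*,* MSW*, and* MW *are weakly equivalent on* $\mathrm{GMM}_d(\infty)$.

*Proof.* Let $\mathrm{DSMW}(\mu_n,\mu)\to0$. Theorem 3.1, with the limit $\mu$ in the role of $\mu_0$, gives $\mathrm{MW}(\mu_n,\mu)\to0$. The other implications follow from (1). □

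The proof of Theorem 3.1 has three parts. First, we show that DSMW linearly controls the transport cost for a whole family of auxiliary ground metrics. Second, for each location in $\mathcal G$ and each scale, we select a suitable member of this family. Third, we glue the resulting local estimates together.

### 3.1 Linear Bounds

Let $\Phi(A)\coloneqq A/\|A\|^{1/2}$ with $\Phi(0)\coloneqq0$. We equip $\mathcal G$ with the metric

$$\rho(x,y)\coloneqq\|m-m'\|+\|\Phi(A)-\Phi(B)\|.$$

Put $M\coloneqq\max\{\|A\|,\|B\|\}^{1/2}$. If $M>0$, then

$$\frac{\|H\|}{2M}\le\|\Phi(A)-\Phi(B)\|\le\frac{2\|H\|}{M}. \tag{6}$$

To see this, let $U=\Phi(A)$ and $V=\Phi(B)$, say with $M=\|U\|\ge\|V\|$. Then $A-B=M(U-V)+(\|U\|-\|V\|)V$. The norm of the last term is at most $M\|U-V\|$, and also at most $\|U\|^2-\|V\|^2\le\|H\|$. This gives (6). Furthermore, $\|B\|>4\|A\|$ implies $\|\Phi(A)-\Phi(B)\|\ge M/2$. Hence we always have

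$$M\le2\rho(x,y)\qquad\text{or}\qquad 0<M^2\le4\|A\|. \tag{7}$$

The next lemma says that a double slice rarely shrinks $\rho$ by much.

**Lemma 3.3.** *For $x\ne y$ and $t>0$, it holds $\mathbb P(|p(x)-p(y)|\le t\rho(x,y))\le C_d\sqrt t$.*

*Proof.* Let $\rho=\rho(x,y)$ and $R\coloneqq\|\tau_\theta(x)-\tau_\theta(y)\|$. If $\|m-m'\|\ge\rho/2$, we use $R\ge|\theta\cdot(m-m')|$. Otherwise $\|H\|/M\ge\rho/4$ by (6), and we use $R\ge|\theta^\top H\theta|/(2M)$ and (5). In both cases, $\mathbb P(R\le t\rho)\le C_d\sqrt t$ for all $t>0$. Now $|p(x)-p(y)|$ has the same law as $R\,|\cos\phi|$. Conditioning on $\phi$ and using $\mathbb E|\cos\phi|^{-1/2}<\infty$ finishes the proof. □

For a symmetric matrix $L$ with $0\prec L\preceq I$, we set $Lx\coloneqq(Lm,LAL)$ and define the *rescaled metric*

$$\rho_L(x,y)\coloneqq(\det L)^{1/2}\rho(Lx,Ly).$$

For $L=I$, part (i) below is an analogue of the nearest-atom bound of Niles-Weed & Shkrob (2026, Thm 1.3). The use of one direction separating all atoms in part (ii) follows Doss et al. (2023, Lem. 3.1).

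**Proposition 3.4.** *Let $0\prec L\preceq I$.*

(i) *For $y,x_1,\dots,x_K\in\mathcal G$, it holds $\min_k\rho_L^2(x_k,y)\le C_dK^4\,\mathbb E\min_k|p(x_k)-p(y)|^2$.*

(ii) *For $\mu_0\in\mathrm{GMM}_d(K)$ and $\mu_1\in\mathrm{GMM}_d(\infty)$, it holds $\mathrm{OT}_{\rho_L}(\mu_0,\mu_1)\le C_dK^7\,\mathrm{DSMW}(\mu_0,\mu_1)$.*

*Proof.* First let $L=I$. By Lemma 3.3 and a union bound, with probability at least $1/2$ we have $|p(x_k)-p(y)|\ge c_dK^{-2}\rho(x_k,y)$ for all $k$. This proves (i).

For (ii), let $x_k=(m_k,A_k)$ be the atoms of $\mu_0$, and let $\Delta\coloneqq\mathrm{DSMW}(\mu_0,\mu_1)$. Every plan between the slices sends the mass at $p(y)$ to the points $p(x_k)$, so

$$\int\mathbb E\min_k|p(x_k)-p(y)|^2\,\mathrm d\mu_1(y)\le\Delta^2. \tag{8}$$

Let $n(y)$ be a $\rho$-nearest atom to $y$, and let $\nu\coloneqq n_\sharp\mu_1$. By (i) and (8),

$$\mathrm{OT}_\rho(\nu,\mu_1)\le Q\coloneqq\Big(\int\rho^2(n(y),y)\,\mathrm d\mu_1(y)\Big)^{1/2}\le C_dK^2\Delta.$$

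By Lemma 3.3, (5), and Markov's inequality, each of the following events fails with probability at most $1/4$ if $c_d$ is small:

1. $|p(x_k)-p(x_\ell)|\ge c_dK^{-4}\rho(x_k,x_\ell)$ for all $k,\ell$;
2. $\sigma_\theta(x_k)^2\ge c_dK^{-2}\|A_k\|$ for all $k$;
3. $\mathrm W_2(p_\sharp\mu_0,p_\sharp\mu_1)\le2\Delta$.

Fix $(\theta,\phi)$ in all three events, and consider $x=x_k$ and an arbitrary $y$. In the first case of (7), we have $|\sigma_\theta(x)-\sigma_\theta(y)|\le M\le2\rho(x,y)$. In the second case, event 2 and (6) give

$$|\sigma_\theta(x)-\sigma_\theta(y)|\le\frac{\|H\|}{\sigma_\theta(x)}\le C_dK\frac{\|H\|}M\le C_dK\rho(x,y).$$

Thus $|p(x_k)-p(y)|\le C_dK\rho(x_k,y)$, which implies $\mathrm W_2(p_\sharp\nu,p_\sharp\mu_1)\le C_dKQ$. Both $\mu_0$ and $\nu$ are supported on the atoms $x_k$, so events 1 and 3 yield

$$\mathrm{OT}_\rho(\mu_0,\nu)\le C_dK^4\,\mathrm W_2(p_\sharp\mu_0,p_\sharp\nu)\le C_dK^4(\Delta+KQ)\le C_dK^7\Delta.$$

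The triangle inequality proves (ii).

For general $L$, let $\Psi(\theta)\coloneqq L\theta/\|L\theta\|$. Then $p_{\theta,\phi}(Lx)=\|L\theta\|\,p_{\Psi(\theta),\phi}(x)$ with $\|L\theta\|\le1$. The map $\Psi$ is a diffeomorphism of the sphere with Jacobian $\det L/\|L\theta\|^d\ge\det L$. Therefore

$$\det L\cdot\mathbb E\big[\|L\theta\|^2f(\Psi(\theta),\phi)\big]\le\mathbb Ef(\theta,\phi)\qquad\text{for all }f\ge0.$$

Apply the case already proved to the images under $x\mapsto Lx$, and use this inequality with $f=\min_k|p(x_k)-p(y)|^2$ and $f=\mathrm W_2^2(p_\sharp\mu_0,p_\sharp\mu_1)$, respectively. This gives (i) and (ii). □

To return from $\rho_L$ to $\mathrm W_2$, we bound $\mathrm W_2$ by its Riemannian metric tensor (Bhatia et al., 2019) at one endpoint. The estimate is a regularized Gaussian counterpart of the comparison in Peyre (2018).

**Lemma 3.5.** *Let $A,B\in\mathrm S_d^+$ and $\eta\ge0$. If $A+\eta^2I\succeq\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$, then*

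$$\mathrm W_2(A,B)\le2\sqrt d\,\eta+\Big(\sum_{i,j}\frac{2H_{ij}^2}{\lambda_i+\lambda_j}\Big)^{1/2}.$$

*Proof.* Adding $\eta^2I$ to $A$ and $B$ preserves $H$ and moves each Gaussian by at most $\sqrt d\,\eta$. We may thus assume $\eta=0$. The matrix $T\coloneqq A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}\succeq0$ satisfies $TAT=B$. With $X\coloneqq T-I\succeq-I$, we have $\mathrm W_2^2(A,B)\le w^2\coloneqq\operatorname{tr}(XAX)$ and $H=XA+AX+XAX$. Consequently,

$$\operatorname{tr}(XH)=2w^2+\operatorname{tr}(X\cdot XAX)\ge w^2,\qquad w^2\ge\operatorname{tr}(X\Lambda X)=\sum_{i,j}\frac{\lambda_i+\lambda_j}2X_{ij}^2.$$

The Cauchy–Schwarz inequality now gives $w^2\le\sum_{i,j}X_{ij}H_{ij}\le w\,\big(\sum_{i,j}2H_{ij}^2/(\lambda_i+\lambda_j)\big)^{1/2}$. □

This already settles the well-conditioned case.

**Theorem 3.6.** *Let $\kappa\ge1$, and let every covariance $A$ of $\mu_0\in\mathrm{GMM}_d(K)$ satisfy $\lambda_{\max}(A)\le\kappa\lambda_{\min}(A)$. Then*

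$$\mathrm{MW}(\mu_0,\mu_1)\le C_d\sqrt\kappa\,K^7\,\mathrm{DSMW}(\mu_0,\mu_1)\qquad\forall\mu_1\in\mathrm{GMM}_d(\infty).$$

*Proof.* Let $x$ be an atom of $\mu_0$, and let $y\in\mathcal G$. In the first case of (7), we have $\mathrm W_2(A,B)\le s(x)+s(y)\le C_dM\le C_d\rho(x,y)$. In the second case, $\lambda_{\min}(A)\ge c_dM^2/\kappa$, and Lemma 3.5 with $\eta=0$ gives $\mathrm W_2(A,B)\le C_d\sqrt\kappa\,\|H\|/M$. By (6), we obtain $\mathrm W_2(x,y)\le C_d\sqrt\kappa\,\rho(x,y)$ in both cases. It remains to apply Proposition 3.4(ii). □

### 3.2 Rescaling Near Singular Covariances

Close to a singular covariance, the difference between two Gaussians may be concentrated in a thin set of directions. A suitable $L$ magnifies this set. The important point in the next lemma is that one $L$ works for all admissible pairs $x,y$ at once. We write

$$\psi_\alpha(r,s)\coloneqq r^{1/\alpha}(r+s)^{1-1/\alpha},\qquad \psi_\alpha(0,s)\coloneqq0.$$

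**Lemma 3.7.** *Consider one of the following cases:*

(a) *$D=\mathrm W_2$, $\alpha=1/2$, and $d\ge1$;*

(b) *$D=\mathrm W_2$, $\alpha=4/7$, and $d=2$;*

(c) *$D=\mathrm{SW}_2$, $\alpha=4/5$, and $d\ge2$.*

*For every $z\in\mathcal G$ and $r>0$, there exists $0\prec L\preceq I$ such that*

$$\rho_L(x,y)\gtrsim\psi_\alpha(r,s(z))\qquad\text{whenever}\quad D(x,z)\le2Kr\quad\text{and}\quad D(x,y)\ge r.$$

*Proof.* The quantities $D$, $\rho_L$, and $s$ are 1-homogeneous under dilations of $\mathbb R^d$. We may therefore assume $r+s(z)=1$, and have to show $\rho_L(x,y)\gtrsim r^{1/\alpha}$. After an orthogonal change of coordinates, the covariance of $z$ is $Z=\operatorname{diag}(\zeta_1,\dots,\zeta_d)$ with $\zeta_1\ge\dots\ge\zeta_d$. By (2), we have $\|A\|\le s(x)^2\lesssim1$.

We take $L=L_u\coloneqq\operatorname{diag}(u,1,\dots,1)$, where $u\in(0,1]$ is chosen below independently of $x,y$. Each choice satisfies $u^{3/2}r\ge r^{1/\alpha}$. This settles the case $\|m-m'\|\ge r/2$, in which $\rho_{L_u}(x,y)\ge u^{3/2}r/2$. From now on, we may thus assume $D(A,B)\ge r/2$.

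By (6), we have $\rho_{L_u}(x,y)\ge\frac12\sqrt u\;t\,(\|L_uAL_u\|+t)^{-1/2}$ with $t\coloneqq\|L_uHL_u\|$. The right-hand side increases with $t$. For $0<h\le u^2$, we obtain the rule

$$\|L_uAL_u\|\lesssim u^2\quad\text{and}\quad\|L_uHL_u\|\gtrsim h\qquad\Longrightarrow\qquad\rho_{L_u}(x,y)\gtrsim h/\sqrt u. \tag{9}$$

*Case (a).* Let $u=1$ and $\eta\coloneqq r/(8\sqrt d)$. Lemma 3.5 with $\Lambda=\eta^2I$ gives $r/4\le\|H\|/\eta$. Hence (9) applies with $h=r^2$.

*Case (b).* Let $b\coloneqq(\zeta_2+r^2)^{1/2}\in[r,1]$, and note that $1/4\le\zeta_1+r^2\le1$. By (2), we have $A\preceq2Z+8K^2r^2I$ and $Z\preceq2A+8K^2r^2I$. With $\eta$ as before, it follows that

$$A\preceq8K^2\operatorname{diag}(1,b^2),\qquad A+\eta^2I\succeq cK^{-2}\operatorname{diag}(1,b^2).$$

The first relation shows $\|L_uAL_u\|\lesssim u^2$ for all $u\in[b,1]$. The second and Lemma 3.5 give

$$r\lesssim|H_{11}|+|H_{12}|+|H_{22}|/b. \tag{10}$$

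Choose $u\coloneqq\sqrt b$. Then $\|L_uHL_u\|\ge\max\{b|H_{11}|,\sqrt b\,|H_{12}|,|H_{22}|\}\gtrsim br$. Rule (9) with $h=br$ yields $\rho_{L_u}(x,y)\gtrsim b^{3/4}r\ge r^{7/4}$.

*Case (c).* If $r>1/(6\sqrt dK)$, we take $u=1$. Then (4) gives $\|H\|\ge\mathrm{SW}_2^2(A,B)\gtrsim1$, and (9) applies with $h=1$.

Now let $r\le1/(6\sqrt dK)$. By (2), we have $s(z),s(x)\ge1/2$, so the largest eigenvalues of $Z$ and $A$ are at least $1/(4d)$. Since $X\mapsto\mathbb E|\theta^\top X\theta|$ is a norm on the symmetric matrices,

$$\|A-Z\|\le C_d\,\mathbb E|\sigma_\theta(x)^2-\sigma_\theta(z)^2|\le C_d\,(s(x)+s(z))\,\mathrm{SW}_2(x,z)\le C_0r,$$

where $C_0$ depends only on $d,K$ and satisfies $1\le C_0\lesssim1$. Write $a(\theta)\coloneqq\theta^\top A\theta$.

Suppose first that $\zeta_2\ge2C_0r^{1/3}$, and take $u=1$. By Weyl's inequality, $A$ has two eigenvalues of size at least $r^{1/3}$. Using (4) with $q=9/10$, and (3) in an eigenbasis of $A$, we get

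$$r^2\lesssim\|H\|^{19/10}\,\mathbb E\,a(\theta)^{-9/10}\lesssim\|H\|^{19/10}r^{-3/10}.$$

Thus $\|H\|\gtrsim r^{23/19}\ge r^{5/4}$, and (9) applies with $h=r^{5/4}$.

Suppose finally that $\zeta_2<2C_0r^{1/3}$, and take $u\coloneqq r^{1/6}$. Then $\|L_uAL_u\|\le\|L_uZL_u\|+C_0r\lesssim u^2$. From $\theta_1^2\le4d\,\theta^\top Z\theta\lesssim a(\theta)+r$ and $r\le u^2$, we deduce, with $t=\|L_uHL_u\|$,

$$|\theta^\top H\theta|\le t\,\|L_u^{-1}\theta\|^2\lesssim t\,\big(1+a(\theta)/u^2\big).$$

By (4), the quantity $(\sigma_\theta(x)-\sigma_\theta(y))^2$ is therefore $\lesssim\min\{t,t^2/a(\theta)\}$ where $a(\theta)\le u^2$, and $\lesssim t^2/u^4$ elsewhere. A leading unit eigenvector $v$ of $A$ satisfies $a(\theta)\ge(\theta\cdot v)^2/(4d)$. Hence (3) gives

$$r^2\lesssim t^{3/2}+t^2r^{-2/3}.$$

Whichever term dominates, $t\gtrsim r^{4/3}$. Rule (9) yields $\rho_{L_u}(x,y)\gtrsim r^{4/3-1/12}=r^{5/4}$. □

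For a single pair of Gaussians, $L$ may also depend on $y$. In the plane, this improves the exponent.

**Lemma 3.8.** *Let $\alpha=2/3$ for $d=2$ and $\alpha=1/2$ for $d\ge3$. Then*

$$\mathrm{SW}_2(x,y)\ge c_d\,\psi_\alpha(\mathrm W_2(x,y),s(x))\qquad\forall x,y\in\mathcal G.$$

*Proof.* We take $K=1$, $z=x$, and $r=\mathrm W_2(x,y)>0$. Proposition 3.4(i) gives $\mathrm{SW}_2(x,y)\ge c_d\rho_L(x,y)$ for every $L$. For $d\ge3$, the claim is then Lemma 3.7(a).

For $d=2$, normalize as in the previous proof. If $\|m-m'\|\ge r/2$, then $\rho(x,y)\ge r/2$. Otherwise, (10) shows that $\|H\|\gtrsim r$ or $|H_{22}|\gtrsim br$. In the first case, (9) with $u=1$ gives $\rho(x,y)\gtrsim r$. In the second, (9) with $u=b$ and $h=br$ gives $\rho_{L_b}(x,y)\gtrsim\sqrt b\,r$. Each of these bounds is $\gtrsim r^{3/2}$. □

### 3.3 From Local to Global Bounds

We use two simple facts. Since $r=\psi_\alpha(r,s)^\alpha(r+s)^{1-\alpha}$, Hölder's inequality gives, for nonnegative functions $r,s$ on any measure space,

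$$\|r\|_{L^2}\le\|\psi_\alpha(r,s)\|_{L^2}^\alpha\,\big(\|r\|_{L^2}+\|s\|_{L^2}\big)^{1-\alpha}. \tag{11}$$

Moreover, for numbers $w,\Delta,s\ge0$, $C\ge1$, and $\alpha\in[1/2,1]$, distinguishing $w\le s$ from $w>s$ shows

$$w\le C\Delta^\alpha(w+s)^{1-\alpha}\qquad\Longrightarrow\qquad w\le4C^2(\Delta+s^{1-\alpha}\Delta^\alpha). \tag{12}$$

*Proof of Theorem 3.1.* Let $(D,\alpha)$ be one of the cases of Lemma 3.7, and put

$$w\coloneqq\mathrm{OT}_D(\mu_0,\mu_1),\qquad\Delta\coloneqq\mathrm{DSMW}(\mu_0,\mu_1),\qquad S\coloneqq w+s(\mu_0).$$

In the first three steps, we show $w\lesssim\Delta^\alpha S^{1-\alpha}$. Let $x_k$ be the atoms of $\mu_0$, let $n(y)$ be a $D$-nearest atom to $y$, and let $\nu\coloneqq n_\sharp\mu_1$.

*Step 1: Moving $\mu_1$ to the atoms.* Let $r(y)\coloneqq D(y,n(y))$. Then $\|r\|_{L^2(\mu_1)}\le w$, and (2) gives $\|s\|_{L^2(\mu_1)}\le s(\mu_0)+\sqrt d\,w$. For each $y$ with $r(y)>0$, apply Lemma 3.7 with center $z=y$ and radius $r(y)$ to the pairs $(y,x_k)$. Together with Proposition 3.4(i), this gives

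$$\psi_\alpha(r(y),s(y))^2\lesssim\mathbb E\min_k|p(x_k)-p(y)|^2.$$

By (8) and (11), we conclude $\mathrm{OT}_D(\nu,\mu_1)\le\|r\|_{L^2(\mu_1)}\lesssim\Delta^\alpha S^{1-\alpha}$.

*Step 2: Reduction to one cluster.* For $t>0$, join two atoms of $\mu_0$ if their $D$-distance is at most $t$. Let $\mathcal C_t$ be the partition into connected components, which we call clusters, and set

$$\delta_J\coloneqq(\mu_0(J)-\nu(J))_+,\qquad\delta(t)\coloneqq\sum_{J\in\mathcal C_t}\delta_J.$$

We couple $\mu_0$ and $\nu$ by the usual multiscale construction; cf. Weed & Bach (2019, Prop. 1). Pass through the nested partitions from the finest to the coarsest, and couple as much of the remaining mass as possible inside each cluster. After a cluster $J$ has been treated, the uncoupled mass of $\mu_0$ in $J$ is $\delta_J$. Clusters of $\mathcal C_t$ have diameter at most $Kt$, so the resulting plan satisfies $\gamma(D>Kt)\le\delta(t)$. The function $\delta$ is piecewise constant on at most $K$ intervals and vanishes on the unbounded one. Hence

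$$\mathrm{OT}_D^2(\mu_0,\nu)\le K^2\int_0^\infty2t\,\delta(t)\,\mathrm dt\le K^4\sup_{t>0}\max_{J\in\mathcal C_t}t^2\delta_J. \tag{13}$$

*Step 3: The estimate for one cluster.* Fix $t=2r$ and $J\in\mathcal C_t$ with $\delta_J>0$. If $x\in J$ and $n(y)\notin J$, then

$$2r<D(x,n(y))\le D(x,y)+D(y,n(y))\le2D(x,y).$$

Every plan between $\mu_0$ and $\mu_1$ gives mass at least $\delta_J$ to such pairs $(x,y)$. In particular, $\delta_Jr^2\le w^2$. If $z$ minimizes $s$ on $J$, we also have $\delta_Js(z)^2\le s(\mu_0)^2$. Thus $\sqrt{\delta_J}\,(r+s(z))\le S$.

All $x\in J$ satisfy $D(x,z)\le2Kr$. The matrix $L$ that Lemma 3.7 assigns to $z$ and $r$ therefore works for all of the above pairs. Applying this to a plan that is optimal for $\rho_L$, and using Proposition 3.4(ii), we get

$$\sqrt{\delta_J}\,\psi_\alpha(r,s(z))\lesssim\mathrm{OT}_{\rho_L}(\mu_0,\mu_1)\lesssim\Delta.$$

Consequently,

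$$\sqrt{\delta_J}\,r=\big(\sqrt{\delta_J}\,\psi_\alpha(r,s(z))\big)^\alpha\big(\sqrt{\delta_J}\,(r+s(z))\big)^{1-\alpha}\lesssim\Delta^\alpha S^{1-\alpha}.$$

Together with (13) and Step 1, this proves $w\lesssim\Delta^\alpha S^{1-\alpha}$. By (12) and $\mathrm{DSMW}\le\mathrm{SMW}$, we obtain the entries $1/2$ and $4/7$ in the second row of Table 1 and the entries $4/5$ in the third row.

*Step 4: The remaining entries.* For $d=1$, all entries follow from (1) and Theorem 3.6 with $\kappa=1$.

In this dimension, the theorem says that $\mathrm W_2\le CK^7\,\mathrm{SW}_2$ for finitely supported measures on the half-plane $\mathbb R\times\mathbb R_{\ge0}$, one of which has at most $K$ atoms. Applying this to $\tau_{\theta,\sharp}\mu_0$ and $\tau_{\theta,\sharp}\mu_1$, squaring, and averaging over $\theta$ gives the last row for every $d$.

For the first row with $d\ge2$, let $\gamma$ be optimal for MSW, and let $\tilde w\coloneqq\|\mathrm W_2\|_{L^2(\gamma)}\ge\mathrm{MW}(\mu_0,\mu_1)$. Lemma 3.8 and (11) give

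$$\tilde w\le C_d\,\mathrm{MSW}(\mu_0,\mu_1)^\alpha(\tilde w+s(\mu_0))^{1-\alpha},$$

and (12) yields the claim with a constant independent of $K$.

Finally, for $K=1$, all transport plans are unique, so $\mathrm{MSW}=\mathrm{SMW}=\sqrt2\,\mathrm{DSMW}$. Together with the first row, this gives the remaining entries. □

## 4 Optimality

### 4.1 Sharpness of the Exponents

The exponents cannot be improved even if both mixtures have at most $K$ components and bounded parameters. The planar one-component example below is that of Bayraktar & Guo (2021, erratum), also used by Piening & Beinert (2025, Prop. 3.3). The exponents $4/7$ and $4/5$ come from an additional effect: with two components, different slices can use different matchings.

**Theorem 4.1.** *Let $d,K,\mathcal D,\mathcal D',\alpha$ be as in Table 1, and let $\beta>\alpha$. There is no constant $C$ such that $\mathcal D(\mu_0,\mu_1)\le C\,\mathcal D'(\mu_0,\mu_1)^\beta$ for all $\mu_0,\mu_1\in\mathrm{GMM}_d(K)$ whose components are centered and have covariances $\preceq4I$.*

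*Proof.* For $\alpha=1$, this follows from $\mathcal D'\le\mathcal D$, since $\mathcal D'$ takes arbitrarily small positive values. Let $d\ge2$. For $t,\epsilon\in[0,1]$, let $x_{t,\epsilon}$ be the centered Gaussian with covariance $\operatorname{diag}((1+t)^2,\epsilon^2,0,\dots,0)$. Then

$$|\sigma_\theta(x_{t,\epsilon})-\sigma_\theta(x_{0,\epsilon})|\le t|\theta_1|,\qquad|\sigma_\theta(x_{t,\epsilon})-\sigma_\theta(x_{t,0})|\le\min\{\epsilon,\epsilon^2/|\theta_1|\}. \tag{14}$$

*Exponent $2/3$.* We have $\mathrm W_2(x_{0,0},x_{0,\epsilon})=\epsilon$, whereas $\mathrm{SW}_2^2(x_{0,0},x_{0,\epsilon})\le C_d\epsilon^3$ by (14) and (3). For single Gaussians, MW equals $\mathrm W_2$, and the three sliced metrics are at most $\mathrm{SW}_2$. Letting $\epsilon\to0$ gives the claim.

*Exponent $1/2$.* For $d\ge3$, let $A=\operatorname{diag}(1,1,0,\dots,0)$ and $B=A+\epsilon^2e_3e_3^\top$. Then $\mathrm W_2(A,B)=\epsilon$. By (3) and (4), we have $\mathrm{SW}_2(A,B)\le C_{d,q}\,\epsilon^{1+q}$ for every $q\in[0,1)$. Choose $q$ with $(1+q)\beta>1$, and let $\epsilon\to0$.

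*Exponents $4/7$ and $4/5$.* Consider

$$\mu_0\coloneqq\tfrac12(\delta_{x_{0,0}}+\delta_{x_{t,\epsilon}}),\qquad\mu_1\coloneqq\tfrac12(\delta_{x_{t,0}}+\delta_{x_{0,\epsilon}}).$$

One matching of the components changes only the first index, and the other changes only the second. In each slice, we choose the cheaper one. A minimum is at most the geometric mean, so (14) and (3) give

$$\mathrm{SMW}^2(\mu_0,\mu_1)\le\mathbb E\min\Big\{t^2\theta_1^2,\frac{\epsilon^4}{\theta_1^2}\Big\}\le\mathbb E\min\Big\{t\epsilon^2,\frac{\epsilon^4}{\theta_1^2}\Big\}\le C_d\,t^{1/2}\epsilon^3.$$

Each component of $\mu_0$ differs from each component of $\mu_1$ in exactly one index. Hence $\mathrm{MW}(\mu_0,\mu_1)\ge\min\{t,\epsilon\}$. For $t=\epsilon$, we obtain $\mathrm{MW}\ge\epsilon$ and $\mathrm{DSMW}\le\mathrm{SMW}\le C_d\,\epsilon^{7/4}$. This excludes $\beta>4/7$.

The first difference in (14) is at least $t/6$ where $|\theta_1|\ge1/2$. The second is at least $\epsilon/4$ where $|\theta_1|\le\epsilon/8$ and $|\theta_2|\ge1/2$, which has probability at least $c_d\epsilon$. Both bounds hold for every value of the other index, so $\mathrm{MSW}(\mu_0,\mu_1)\ge c_d\min\{t,\epsilon^{3/2}\}$. For $t=\epsilon^{3/2}$, we obtain $\mathrm{MSW}\ge c_dt$ and $\mathrm{DSMW}\le\mathrm{SMW}\le C_d\,t^{5/4}$. This excludes $\beta>4/5$. □

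### 4.2 Dependence on the Number of Components

Although Corollary 3.2 allows arbitrarily many components, the equivalence is not uniform in their number. The reason is that a randomly rotated anisotropic Gaussian has the same slices as a suitable scale mixture. We discretize this pair.

**Proposition 4.2.** *For $d\ge2$ and $K\in\mathbb N$, there exist $\mu_0,\mu_1\in\mathrm{GMM}_d(K)$ with centered components and covariances between $I$ and $3I$ such that*

$$\mathrm{MSW}(\mu_0,\mu_1)\ge c_d\qquad\text{and}\qquad\mathrm{SMW}(\mu_0,\mu_1)\le\frac{\pi}{2K}.$$

*Proof.* Let $\varphi_k\coloneqq2\pi k/K$, with indices modulo $K$. Give weight $1/K$ to each of the covariances

$$A_k\coloneqq2I+\begin{pmatrix}\cos\varphi_k&\sin\varphi_k\\ \sin\varphi_k&-\cos\varphi_k\end{pmatrix}\oplus0,\qquad B_k\coloneqq2I+\begin{pmatrix}\cos\varphi_k&0\\0&\cos\varphi_k\end{pmatrix}\oplus0$$

in $\mu_0$ and $\mu_1$, respectively. For all $k,\ell$, we have $\|A_k-B_\ell\|^2\ge2$, and thus

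$$\mathrm{SW}_2^2(A_k,B_\ell)\ge\tfrac1{12}\,\mathbb E\big(\theta^\top(A_k-B_\ell)\theta\big)^2\ge c_d.$$

This proves the first bound. Writing $(\theta_1,\theta_2)=R(\cos\vartheta,\sin\vartheta)$ with $0\le R\le1$, we find

$$\theta^\top A_k\theta=2+R^2\cos(\varphi_k-2\vartheta),\qquad\theta^\top B_k\theta=2+R^2\cos\varphi_k.$$

Choose $j$ such that $\varphi_j$ is within $\pi/K$ of $2\vartheta$ modulo $2\pi$, and match $A_k$ with $B_{k-j}$. Matched variances are at least $1$ and differ by at most $\pi/K$. Hence the standard deviations differ by at most $\pi/(2K)$, which proves the second bound. □

In particular, there is no function $f$ with $f(t)\to0$ as $t\to0$ such that $\mathrm{MSW}\le f(\mathrm{SMW})$ for all $K$, even on a compact set of well-conditioned parameters. By (1), the same holds with MW in place of MSW or DSMW in place of SMW.

## 5 Conclusion

The MW distance and its three sliced versions induce the same topology on the space of all finite GMMs. As soon as one mixture has a bounded number of components, any two of these metrics are Hölder comparable, with the optimal exponents listed in Table 1. Exponents below one are caused solely by ill-conditioned covariances. We have not determined the optimal growth of the constants in $K$. For fixed $d\ge2$ and $\kappa\ge3$, the best constant in Theorem 3.6 has order between $K$ and $K^7$, and closing this gap remains open.
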